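# An Asymptotically Sharp Condition for Global Stability of Constant-Power Optical Mesh Networks and Their OSNR Nash Equilibria

Claude

*Autonomous unpublished manuscript*

***Abstract*—Amplifiers that hold the total power of a fiber constant couple all the channels that share it. In a mesh network this coupling forms feedback loops, and the launch powers need not determine the optical signal-to-noise ratio (OSNR). We study the nonlinear power model with fixed gain shapes and fixed attenuators, on an arbitrary topology. We prove that a steady state is unique and globally stable, for all propagation delays and amplifier response times, if one explicit quadratic form per route is positive definite. For flat gains, no attenuators and routes of at most $H$ hops, it suffices that every link be loaded to more than $\cos^2(\pi/(H+1))$ of its capacity. This is asymptotically sharp: the critical load is $1-(\pi^2+o(1))/H^2$. We then let every link play the OSNR game of Pan and Pavel, with one price per link and preferences matched to the gain shapes. Any inner Nash equilibrium whose OSNRs exceed an explicit bound of order $\sqrt H$ is, once its settings are applied, the globally stable state of the whole mesh.**

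***Index Terms*—OSNR, capacity constraint, Nash game, mesh networks, time delay, global stability.**

## I. INTRODUCTION

Channel power control in wavelength-division multiplexed (WDM) networks must respect a limit on the total power in each fiber. Pan and Pavel [1] built this limit into a Nash game for OSNR optimization on a single link. They gave conditions for a unique Nash equilibrium (NE), studied iterative algorithms, and named general multi-link configurations as a direction for further work.

A multi-link network raises a question that precedes any game. Amplifiers in automatic power control (APC) mode rescale their channels so that the total meets a target. The gain of a link thus depends on the gains upstream of it, and overlapping routes close this dependence into cycles. The channel powers then solve a nonlinear system of delay equations. One needs to know whether the chosen settings determine a single operating point, and whether the network returns to it after a large disturbance.

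Earlier work answers parts of this question. The multi-link game of [2] deals with nonconvex propagated constraints by splitting the network into stages, with channel powers adjustable at link inputs; see also [3]. Power oscillations in closed rings with dynamic equalizers are analyzed in [4]. The stability conditions of [5], [6] are derived from linearized models, so they concern small disturbances. In a related queueing model, where each node scales its flows by a common factor of at most one, uniqueness of the static solution is stated in [7, Lemma 2.1]. An APC link at partial load scales its channels by a factor greater than one, and we show that this can destroy uniqueness. To our knowledge, no global stability theorem was available for APC networks of arbitrary topology.

This paper gives such a theorem and shows that its thresholds are asymptotically exact.

- A steady state is unique and globally stable if each route passes a test involving only the powers along that route (Theorem 1). The test does not involve the size of the network, the delays or the response times.
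- The test bounds the admissible power growth per hop and the admissible power spread along a route. Slightly beyond either bound, there are multi-fiber rings with several steady states (Theorem 2).
- Inner equilibria of the game of [1], played on every link with one price per link and matched preferences, pass the test under a mild OSNR condition (Theorem 3).

The main tool is a scalar inequality, Lemma 2, which bounds the nonlinear system globally by the same quadratic form that arises for its linearization. The idea of summing an entropy along routes comes from Bramson's work on fluid queueing networks [8]. We also use the standard Popov and Lyapunov–Krasovskii constructions.

Section II gives the model. Section III states the stability theorem and its sharpness, and Section IV applies it to OSNR optimization. Section V contains numerical examples. The longer proofs are in the Appendix.

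## II. BACKGROUND: NETWORK POWER MODEL

Consider finite sets of links and channels, with at least one channel on every link. Channel $i$ traverses distinct links $l(i,1),\dots,l(i,h_i)$, where $h_i\le H$. Its launch power is a constant $p_{i,0}=u_i>0$. Its power at the output of its $k$th link $l=l(i,k)$ is

$$p_{i,k}(t)=c_{i,k}\,e^{g_l(t)}\,p_{i,k-1}(t-\tau_{i,k-1}). \tag{1}$$

The constant $c_{i,k}>0$ collects the spectral gain shape, the losses and any fixed per-channel adjustment at the node. The delays $\tau_{i,k}$, $0\le k\le h_i$, are arbitrary positive numbers, with maximum $\bar\tau$. The log-gain $g_l$ is common to all channels on link $l$ and regulates their total power to a target $P_l>0$:

$$T_l\,\dot g_l=P_l-y_l,\qquad y_l=\sum_{(i,k):\,l(i,k)=l}p_{i,k}. \tag{2}$$

Here $T_l\ge0$ sets the response time. The case $T_l=0$ is the ideal APC link of [1]. By [1, Lemma 1], a chain of $N$ ideal spans with gain shape $G_i$ acts as one stage with shape $G_i^N$. As in [1], noise is not counted in $y_l$, and gain shapes do not depend on the operating point.

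Initial data consist of measurable powers on $[-\bar\tau,0)$, bounded above and away from zero, together with $g_l(0)$ for the links with $T_l>0$. Equation (2) is linear in $e^{-g_l}$:

$$T_l\frac{d}{dt}e^{-g_l}+P_le^{-g_l}=\sum_{l(i,k)=l}c_{i,k}\,p_{i,k-1}(t-\tau_{i,k-1}).$$

The method of steps therefore gives a unique solution for all $t\ge0$. Its powers are bounded above and away from zero on bounded intervals. For $T_l>0$, the gain $g_l$ is locally Lipschitz and (2) holds almost everywhere.

A *steady state* $(p^*,g^*)$ is a constant solution. Steady states do not depend on the delays or on the $T_l$. Let $D$ be the supremum of $|\ln(p_{i,k}/p^*_{i,k})|$ and $|g_l(0)-g_l^*|$ over the initial data. We call $p^*$ *globally stable* if for every $D_0$ there are $C,\epsilon>0$ such that $D\le D_0$ implies

$$\left|\ln\frac{p_{i,k}(t)}{p^*_{i,k}}\right|\le CDe^{-\epsilon t}\qquad\text{for all } i,k \text{ and all } t\ge0. \tag{3}$$

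The constants may depend on $D_0$ and on the network, including its delays and response times.

A network is *flat* if all $c_{i,k}=1$. The *load* $\eta_l$ of a link in a flat network is its total input power divided by $P_l$. At a steady state $\eta_l=e^{-g_l^*}$. The capacity constraint of [1] reads $\eta_l\le1$.

## III. UNIQUENESS AND GLOBAL STABILITY

### A. A Condition on Each Route

Given a steady state and link weights $w_l>0$, put $\mu_{i,k}=w_{l(i,k)}\,p^*_{i,k}$ and

$$Q_i(z)=\sum_{k=1}^{h_i}\mu_{i,k}\,z_k(z_k-z_{k-1}),\qquad z\in\mathbb R^{h_i},\quad z_0=0. \tag{4}$$

**Theorem 1:** Let $p^*$ be a steady state of (1)–(2). Suppose that, for some weights $w_l>0$, every $Q_i$ is positive definite. Then $p^*$ is the only steady state, and it is globally stable for all positive delays and all $T_l\ge0$.

*Proof:* See the Appendix.

The hypothesis concerns the operating point only. During a transient, gains and powers may be arbitrarily far from it. The next lemma gives three ways to verify the hypothesis.

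**Lemma 1:** Let $\mu_1,\dots,\mu_h>0$. The form $Q(z)=\sum_{k=1}^h\mu_kz_k(z_k-z_{k-1})$, with $z_0=0$, is positive definite in each of the following cases:

(a) $\mu_{k+1}/\mu_k<1/\cos^2\frac{\pi}{h+1}$ for $1\le k<h$;

(b) $\max_k\mu_k/\min_k\mu_k<(1+2/h)^2$;

(c) $\mu_k=\bar\mu(1-\theta_k)$, where $\theta_k\ge0$ and $\sum_k\theta_k<1/(1+\sqrt h/2)$.

*Proof:* See the Appendix.

Call $\max_kp^*_{i,k}/\min_kp^*_{i,k}$, taken over $1\le k\le h_i$, the *spread* of channel $i$. In a flat network, $p^*_{i,k}/p^*_{i,k-1}=1/\eta_{l(i,k)}$. Taking $w_l=1$ in Theorem 1 gives the following.

**Corollary 1:** A steady state is unique and globally stable, for all delays and response times, in either of these cases:

(a) the network is flat and every load exceeds $\cos^2\frac{\pi}{H+1}$;

(b) every channel $i$ has spread less than $(1+2/h_i)^2$.

*Remark 1:* A design in which each channel has the same power on all of its links satisfies (b), on every topology and for routes of any length.

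*Remark 2:* Given the weights, the test in Theorem 1 is decentralized. The form $Q_i$ is positive definite exactly when the numbers $d_1=\mu_{i,1}$ and $d_k=\mu_{i,k}-\mu_{i,k}^2/(4d_{k-1})$ are all positive. A channel can check this by passing one number along its route.

### B. Sharpness

**Theorem 2:**

(a) Let $\varepsilon>0$. For all sufficiently large $H$, there is a flat multi-fiber ring, with routes of at most $H$ hops, that has two distinct steady states. In both of them, every load satisfies
$$1-\frac{\pi^2+\varepsilon}{H^2}<\eta_l<1 .$$

(b) Let $H\ge3$ be odd and let $R>\frac{H+3}{H-1}$. There is a two-fiber ring, with equal power targets and routes of $H$ hops, that has at least three steady states. In one of them, every channel has spread $R$.

*Proof:* See the Appendix.

Define the *critical load* $\eta_c(H)$ as the infimum of the numbers $\eta$ with the following property: in every flat network with routes of at most $H$ hops, a steady state with all loads above $\eta$ is the only steady state. Corollary 1(a) and Theorem 2(a) give

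$$\eta_c(H)=1-\frac{\pi^2+o(1)}{H^2}. \tag{5}$$

The same formula holds if uniqueness is replaced by global stability. For odd $H$, the two bounds on the spread differ by

$$\frac{H+3}{H-1}-\Big(1+\frac2H\Big)^2=\frac{4}{H^2(H-1)}.$$

*Remark 3:* The states in Theorem 2(a) satisfy the capacity constraint strictly on every link. The constraint alone therefore does not make the channel powers a function of the launch powers. The loss of uniqueness comes from unused capacity, which the amplifiers turn into excess gain.

## IV. OSNR OPTIMIZATION IN MESH NETWORKS

### A. Game Formulation

As in [2], let the power $q_{l,i}$ with which channel $i$ enters link $l$ be adjustable. On the first link it is the launch power. Let $G_{l,i}>0$ be the gain shape of the whole link, so that the steady output of channel $i$ is $P_lG_{l,i}q_{l,i}/\sum_jG_{l,j}q_{l,j}$.

Let $\Gamma^l$ be the nonnegative system matrix of link $l$ from [1, Lemma 1], and let $n_{l,i}>0$ be the noise injected at its input. An adjustment scales a signal and its upstream noise equally. Applying that lemma link by link gives the end-to-end OSNR $\gamma_i$:

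$$\frac1{\gamma_i}=\sum_{l\text{ on route }i}\Big(\frac{X_{l,i}}{q_{l,i}}+\Gamma^l_{ii}\Big),\qquad X_{l,i}=n_{l,i}+\sum_{j\ne i}\Gamma^l_{ij}q_{l,j}. \tag{6}$$

On each link the channels play the game of [1], with a price $\alpha_l>0$ common to that link:

$$J_{l,i}=\alpha_lq_{l,i}+\frac1{P_l-\bar q_l}-\beta_{l,i}\ln\Big(1+\lambda_i\frac{q_{l,i}}{X_{l,i}}\Big). \tag{7}$$

Here $\bar q_l=\sum_jq_{l,j}$ and $\beta_{l,i},\lambda_i>0$. An NE $q^*$ of these games is *inner* if all $q^*_{l,i}>0$ and all $\bar q^*_l<P_l$. Let $p^*$ and $\gamma^*$ be its output powers and OSNRs.

To *apply* $q^*$ is to fix the transmitters and node adjustments at the values that realize it. With $l=l(i,k)$, this means

$$u_i=q^*_{l(i,1),i},\qquad c_{i,k}=G_{l,i}\,q^*_{l,i}/p^*_{i,k-1}.$$

Then $p^*$ is a steady state of (1)–(2). The games are solved separately on each link, but the resulting physical network is coupled around all of its cycles.

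### B. Stability of the NE Solution

Let $\Lambda_i\ge1$ be the ratio of the largest to the smallest value of $\beta_{l,i}G_{l,i}$ along route $i$. We say that channel $i$ has *matched* preferences if $\Lambda_i=1$. This holds if all links have the same gain shape and $\beta_{l,i}=\beta_i$. For arbitrary shapes, it holds if $\beta_{l,i}=\beta_i/G_{l,i}$.

**Theorem 3:** Let $q^*$ be an inner NE of (7) on an arbitrary network. Suppose that every channel satisfies

$$\Lambda_i=1\quad\text{and}\quad\lambda_i\gamma_i^*\ge1+\tfrac12\sqrt{h_i}, \tag{8}$$

or else satisfies

$$\Lambda_i\Big(1+\frac1{\lambda_i\gamma_i^*}\Big)<\Big(1+\frac2{h_i}\Big)^2. \tag{9}$$

Once $q^*$ is applied, $p^*$ is the only steady state of the network, and it is globally stable for all delays and response times.

*Proof:* Put $\nu_l=\alpha_l+(P_l-\bar q^*_l)^{-2}$. The first-order condition for (7) is

$$q^*_{l,i}+X_{l,i}/\lambda_i=\beta_{l,i}/\nu_l. \tag{10}$$

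Equivalently, $\nu_lq^*_{l,i}=\beta_{l,i}(1-\theta_{l,i})$, where $\theta_{l,i}=X_{l,i}/(X_{l,i}+\lambda_iq^*_{l,i})$. Choose the weights $w_l=\nu_l\sum_jG_{l,j}q^*_{l,j}/P_l$. Then, for $l=l(i,k)$,

$$\mu_{i,k}=\nu_lG_{l,i}q^*_{l,i}=\beta_{l,i}G_{l,i}(1-\theta_{l,i}).$$

By (6), along route $i$ we have

$$\sum_l\theta_{l,i}<\frac1{\lambda_i\gamma_i^*},\qquad 1\le\frac1{1-\theta_{l,i}}\le1+\frac1{\lambda_i\gamma_i^*}.$$

So (8) implies case (c) of Lemma 1, and (9) implies case (b). Theorem 1 applies. ■

Thus the marginal prices of the game supply the weights that Theorem 1 requires, whatever the link loads are.

*Remark 4:* With matched preferences, (8) can always be met by design. At $1/\lambda_i=0$, system (10) has a unique inner solution. Its Jacobian is the identity plus a nonnegative matrix of rank one on each link, and so is nonsingular. For all large $\lambda_i$, the implicit function theorem gives a nearby solution, with OSNRs bounded away from zero. This solution is an NE because $J_{l,i}$ is convex in $q_{l,i}$.

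### C. OSNR Targets with Launch Powers Only

In a flat network, (6) takes the form

$$\frac1{\gamma_i}=\sum_{k=1}^{h_i}\Big(\frac{n_{l(i,k),i}}{p_{i,k-1}}+\frac{A_{i,k}}{p_{i,k}}\Big),\qquad p_{i,k}=u_i\exp\sum_{r\le k}g_{l(i,r)},$$

where $A_{i,k}$ is the total amplifier noise added on hop $k$. We treat $\ln u$ and $g$ as independent variables, as in geometric programming [9].

**Corollary 2:** Consider a flat network in which every link carries a one-hop channel, and fix $\cos^2\frac\pi{H+1}<\eta\le1$. Some choice of launch powers has a steady state with all loads in $[\eta,1]$ and all $\gamma_i\ge\hat\gamma_i$ if and only if the convex system

$$0\le g_l\le\ln(1/\eta),\qquad y_l\le P_l,\qquad 1/\gamma_i\le1/\hat\gamma_i$$

in $(\ln u,g)$ is feasible. Every such steady state is unique and globally stable.

*Proof:* Both $y_l$ and $1/\gamma_i$ are sums of exponentials of linear functions, so the system is convex. Necessity is clear. Given a feasible point, raise the power of a one-hop channel on each link until $y_l=P_l$. This improves the OSNR of that channel and affects no other channel or link. The result is a steady state, and Corollary 1(a) applies. ■

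## V. NUMERICAL EXAMPLES

The table evaluates Corollary 1 and condition (8), with $\lambda_i=1$.

| $H$ | Load above | Spread below | OSNR at least |
|---|---|---|---|
| 3 | 0.500 | 4.44 dB | 2.71 dB |
| 5 | 0.750 | 2.92 dB | 3.26 dB |
| 10 | 0.921 | 1.58 dB | 4.12 dB |
| 20 | 0.978 | 0.83 dB | 5.10 dB |

For an instance of Theorem 2(b), take $H=3$ and $R=4$. Let $x$ and $y$ be the gains $e^{g_l}$ of the two fibers. The steady-state equations for this ring, with the same gains at every node, are

$$x+x^2+4xy^2=6,\qquad y+y^2+4yx^2=6.$$

They have the solution $(1,1)$ and, approximately, the solutions $(1.685,0.468)$ and $(0.468,1.685)$. The same launch powers thus support fiber gains that differ by more than 5 dB.

## VI. CONCLUSIONS

We gave a route-by-route condition for uniqueness and global stability of the steady state of an APC network with arbitrary topology and delays. It determines the critical load of flat networks to leading order. It also shows that the single-link OSNR game, under (8) or (9), produces globally stable operating points for a whole mesh.

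The results concern fixed transmitter and attenuator settings. They do not cover an update algorithm or a dynamic equalizer running on the time scale of the amplifiers. That joint problem remains open, as does the exact value of $\eta_c(H)$ for fixed $H\ge3$.

## APPENDIX

### 1) A Scalar Inequality

Define

$$\Psi(s)=e^s-1-s,\qquad\phi(s)=\operatorname{sgn}(s)\sqrt{2\Psi(s)},\qquad f(\delta)=-\phi(-\delta).$$

The function $\phi$ is familiar from the asymptotics of the incomplete gamma function [10]. It is a smooth bijection of $\mathbb R$ with $\phi'>0$, $\phi'(0)=1$ and $\phi\phi'=e^s-1$. Also $\phi'(s)\to0$ as $s\to-\infty$.

**Lemma 2:** For all real $s$ and $\delta$,

$$(e^s-1)f(\delta)\ge\phi(s)\big(\phi(s)-\phi(s-\delta)\big). \tag{A.1}$$

*Proof:* We first show that $\ln\phi'$ is convex. Let $s\ne0$, and put $\xi=e^s$, $E=\xi-1$ and $x=E^2/\Psi$. Differentiating $\ln\phi'=\ln|E|-\frac12\ln(2\Psi)$ twice gives

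$$2E^2(\ln\phi')''=x^2-\xi x-2\xi.$$

Let $\omega$ be the positive root of this quadratic in $x$. It suffices to show $x\ge\omega$, that is, $E^2/\omega-\Psi\ge0$. We have

$$\xi=\frac{\omega^2}{\omega+2},\qquad E=\frac{(\omega-2)(\omega+1)}{\omega+2},\qquad\frac{d\xi}{d\omega}=\frac{\omega(\omega+4)}{(\omega+2)^2},\qquad\frac{d\Psi}{d\xi}=\frac E\xi.$$

Hence

$$\frac{d}{d\omega}\Big(\frac{E^2}\omega-\Psi\Big)=\frac{E(\omega-2)}{\omega^2}\frac{d\xi}{d\omega}-\frac{E^2}{\omega^2}=\frac{(\omega-2)^3(\omega+1)}{\omega^2(\omega+2)^3}.$$

So $E^2/\omega-\Psi$ has its minimum at $\omega=2$, where it vanishes. Convexity follows, at $s=0$ by continuity.

Now fix $\delta$ and let

$$K(s)=\frac{\phi(s)-\phi(s-\delta)}{\phi'(s)}=\int_0^\delta\frac{\phi'(s-r)}{\phi'(s)}\,dr.$$

By log-convexity, the integrand is nonincreasing in $s$ when $r>0$ and nondecreasing when $r<0$. Thus $K$ is nonincreasing for either sign of $\delta$. Since $K(0)=f(\delta)$, we get $(e^s-1)(f(\delta)-K(s))\ge0$. This is (A.1), because $e^s-1=\phi\phi'$. ■

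### 2) Proof of Theorem 1

Fix $D_0$ and initial data with $D\le D_0$. Constants $C$ may depend on the network and on $D_0$. Let $a$ range over the pairs $(i,k)$ with $1\le k\le h_i$. Put

$$s_a=\ln(p_a/p_a^*),\qquad v_a=\phi(s_a)^2,\qquad\delta_l=g_l-g_l^*,\qquad s_{i,0}=0.$$

For $t\ge0$, equations (1) and (2) give

$$s_{i,k}(t)=s_{i,k-1}(t-\tau_{i,k-1})+\delta_{l(i,k)}(t),\qquad y_l-P_l=\sum_{l(a)=l}p_a^*(e^{s_a}-1). \tag{A.2}$$

*Step 1: A dissipation inequality.* Choose $\sigma>0$ such that every $Q_i(z)-3\sigma|z|^2$ is positive definite. The pivots of its tridiagonal matrix are then positive:

$$d_{i,1}=\mu_{i,1}-3\sigma,\qquad d_{i,k}=\mu_{i,k}-3\sigma-\frac{\mu_{i,k}^2}{4d_{i,k-1}}.$$

For $k\ge2$ and all real $z,z'$, the arithmetic–geometric mean inequality gives

$$\mu_{i,k}\,z(z-z')\ge(d_{i,k}+3\sigma)z^2-d_{i,k-1}z'^2.$$

For $k=1$ and $z'=0$, the left side equals $(d_{i,1}+3\sigma)z^2$.

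Apply (A.1) with $s=s_a(t)$ and $\delta=\delta_{l(a)}(t)$, multiply by $\mu_a$, and sum over $a$. Using (A.2) and the last inequality, we obtain for every $t\ge0$

$$\sum_a(d_a+3\sigma)v_a(t)\le\sum_ad_av_a(t-\tau_a)+r(t), \tag{A.3}$$

where

$$r=\sum_lw_l(y_l-P_l)f(\delta_l).$$

We have added the nonnegative terms with $k=h_i$ to the right side of (A.3).

Links with $T_l=0$ contribute nothing to $r$. By (2), $r=-\dot V$ almost everywhere, where

$$V=\sum_lw_lT_lF(\delta_l),\qquad F(\delta)=\int_0^\delta f.$$

The function $f$ is increasing, with $f(0)=0$ and $f'(0)=1$. So $F\ge0$, $F(\delta)\to\infty$ as $|\delta|\to\infty$, and $F$ is comparable to $\delta^2$ on bounded sets.

*Step 2: The gains with $T_l>0$ converge.* Define

$$U(t)=V(t)+\sum_a\int_{t-\tau_a}^t\Big(d_a+\sigma+\sigma\,\frac{x-t+\tau_a}{\tau_a}\Big)v_a(x)\,dx.$$

This function is locally absolutely continuous. By (A.3), almost everywhere,

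$$\dot U\le-\sigma\sum_a\Big(v_a(t)+v_a(t-\tau_a)+\frac1{\tau_a}\int_{t-\tau_a}^tv_a\Big). \tag{A.4}$$

Thus $U(t)\le U(0)\le CD^2$, and $|\delta_l(t)|\le C$ whenever $T_l>0$.

For such a link, choose a pair $(i,k)$ with $l(i,k)=l$. By (A.2), one of $s_{i,k}(t)$ and $s_{i,k-1}(t-\tau_{i,k-1})$ has modulus at least $|\delta_l(t)|/2$. Since $\min(s^2,1)\le C\phi(s)^2$ and $\delta_l$ is bounded,

$$V(t)\le C\sum_a\big(v_a(t)+v_a(t-\tau_a)\big).$$

Then (A.4) gives $\dot U\le-2\epsilon U$ for some $\epsilon>0$. Therefore

$$\delta_l(t)^2\le CD^2e^{-2\epsilon t}\qquad\text{whenever }T_l>0. \tag{A.5}$$

*Step 3: All powers converge pointwise.* Let $l=l(i,k)$ and $t\ge0$. If $T_l=0$, then $p_{i,k}(t)\le P_l$. Otherwise $p_{i,k}(t)\le Cp_{i,k-1}(t-\tau_{i,k-1})$ by (A.5). Induction on $k$ shows that all $s_a$ are bounded above by a constant. Hence

$$|e^{s_a}-1|=\phi'(s_a)\sqrt{v_a}\le C\sqrt{v_a}.$$

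With (A.2), (A.5) and Young's inequality, this gives $r(t)\le2\sigma\sum_av_a(t)+CD^2e^{-2\epsilon t}$. Substituting into (A.3),

$$\sum_a(d_a+\sigma)v_a(t)\le\sum_ad_av_a(t-\tau_a)+CD^2e^{-2\epsilon t}. \tag{A.6}$$

Choose $\kappa\in(0,1)$ with $d_a/\kappa\le d_a+\sigma/2$ for all $a$. Decrease $\epsilon$ so that $\kappa e^{2\epsilon\bar\tau}<1$. Set $v_a(t)=0$ for $t<-\bar\tau$. Since $v_a\le CD^2$ on the initial interval, (A.6) holds for all real $t$ after enlarging $C$.

Fix $t\ge0$. For a vector $n=(n_a)$ of nonnegative integers, write $|n|=\sum_an_a$ and $n\cdot\tau=\sum_an_a\tau_a$. Put

$$N_a=\sum_n\kappa^{|n|}v_a(t-n\cdot\tau).$$

This sum has finitely many nonzero terms. Shifting the index $n_a$ by one shows that

$$\sum_n\kappa^{|n|}v_a(t-n\cdot\tau-\tau_a)\le N_a/\kappa.$$

Evaluate (A.6) at $t-n\cdot\tau$, multiply by $\kappa^{|n|}$, and sum over $n$. The result is

$$\frac\sigma2\sum_aN_a\le CD^2e^{-2\epsilon t}\sum_n\big(\kappa e^{2\epsilon\bar\tau}\big)^{|n|}.$$

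The last series converges, and $v_a(t)\le N_a$. Thus $|\phi(s_a(t))|\le CDe^{-\epsilon t}$. Since $\phi^{-1}$ is locally Lipschitz, (3) follows.

Any other steady state is a constant solution, so by (3) it equals $p^*$. ■

### 3) Proof of Lemma 1

The case $h=1$ is trivial, so let $h\ge2$.

(a) Put $\tilde z_k=\sqrt{\mu_k}\,z_k$ and $\rho=\max_k\mu_{k+1}/\mu_k$. The adjacency matrix of a path with $h$ vertices has largest eigenvalue $2\cos\frac\pi{h+1}$. Hence

$$Q\ge|\tilde z|^2-\sqrt\rho\sum_{k=2}^h|\tilde z_k\tilde z_{k-1}|\ge\Big(1-\sqrt\rho\cos\frac\pi{h+1}\Big)|\tilde z|^2.$$

For (b) and (c), put $z_{h+1}=0$ and $x_k=z_k-z_{k-1}$ for $1\le k\le h+1$. Then $\sum_kx_k=0$ and

$$2z_kx_k=x_k^2+z_k^2-z_{k-1}^2. \tag{A.7}$$

(b) We use an argument of Opial type [11]. Scale so that $1\le\mu_k\le R<(1+2/h)^2$. Replacing each $z_k$ by $|z_k|$ does not increase $Q$, so assume $z\ge0$ and $z\ne0$.

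Let $n_+$ and $n_-$ count the positive and the negative $x_k$. Let $L_k$ be the sum of the positive $x_j$ with $j\le k$, and let $L=L_{h+1}$. Since $z_k\le L_k$,

$$M:=\sum_{x_k>0}(z_k^2-z_{k-1}^2)\le\sum_{x_k>0}x_k(L_k+L_{k-1})=L^2.$$

The corresponding sum over $x_k<0$ equals $-M$. Bound $\mu_k$ below by $1$ when $x_k>0$, and above by $R$ when $x_k<0$. By (A.7) and the Cauchy–Schwarz inequality,

$$2Q\ge\frac{L^2}{n_+}+\frac{RL^2}{n_-}-(R-1)M\ge L^2\Big(\frac{(1+\sqrt R)^2}{h+1}-(R-1)\Big).$$

The right side is positive because $\sqrt R<1+2/h$.

(c) By (A.7), $Q/\bar\mu=\frac12|x|^2-\sum_k\theta_kz_kx_k$. Let $b$ and $b'$ be the orthogonal projections of $e_1+\dots+e_k$ and $e_k$ onto the hyperplane $\sum_jx_j=0$ in $\mathbb R^{h+1}$. Then

$$\langle b,b'\rangle\le1,\qquad|b|^2\le\frac{h+1}4,\qquad|b'|^2=\frac h{h+1}.$$

Therefore

$$z_kx_k=\langle b,x\rangle\langle b',x\rangle\le\tfrac12\big(\langle b,b'\rangle+|b||b'|\big)|x|^2\le\tfrac12\big(1+\tfrac12\sqrt h\big)|x|^2.$$

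Multiplying by $\theta_k$ and summing proves the claim. ■

### 4) Proof of Theorem 2

Take a directed ring with $H+1$ nodes. Join consecutive nodes by $2K$ parallel fibers, labeled $\pm1,\dots,\pm K$. Each fiber is a link, and each channel has its own wavelength.

A word $W=(j_1,\dots,j_h)$ of labels, with $h\le H$, describes a route that uses fiber $j_k$ on hop $k$. To *install* $W$ with power $u_W$ is to launch, from every node, one channel along $W$ and one along $-W$, each with power $u_W$. If the gains depend only on the label, then so do the total powers.

*Part (a).* Put $a=\pi^2+\varepsilon/2$ and $\rho=e^{a/H^2}$. Let $Z$ be the piecewise linear interpolant of $\sin\pi x$ on $[0,\frac12]$, with $K$ equal intervals $I_1,\dots,I_K$. Its slopes $m_1,\dots,m_K$ are positive. Put $m_{-j}=-m_j$ and

$$b_j=\int_{I_j}\big(Z'^2-a(1-2x)ZZ'\big)\,dx.$$

Integration by parts gives

$$\sum_jb_j=\int_0^{1/2}(Z'^2-aZ^2)\,dx,$$

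which tends to $(\pi^2-a)/4<0$ as $K\to\infty$. Fix $K$ such that the mean $\bar b$ of the $b_j$ is negative. Below, $O(\cdot)$ refers to $H\to\infty$ with $K$ and $a$ fixed.

For a word $W$, define $\zeta_k=m_{j_1}+\dots+m_{j_k}$ and

$$B_j(W)=\sum_{k:\,|j_k|=j}\rho^k\zeta_km_{j_k},\qquad1\le j\le K.$$

We first find words and powers such that

$$\sum_Wu_WB_j(W)<0\qquad\text{for every }j. \tag{A.8}$$

Let $n=\lfloor H/(2K)\rfloor$ and $L=2Kn$. Let $W_0$ consist of $n$ copies of each of $1,\dots,K,-K,\dots,-1$, in this order. If position $k\le L/2$ has letter $j$, then position $L+1-k$ has letter $-j$, and $\zeta_{L+1-k}=\zeta_{k-1}$. These two positions contribute to $B_j(W_0)$ the amount

$$m_j\big(\rho^k\zeta_k-\rho^{L+1-k}\zeta_{k-1}\big)=m_j^2-a\Big(1-\frac{2k}H\Big)\frac{\zeta_k}H\,m_j+O(1/H).$$

Since $\zeta_k=HZ(k/H)+O(1)$, summing over $k$ gives

$$B_j(W_0)=Hb_j+O(1).$$

The $b_j$ have negative mean but may have mixed signs, so we add words that equalize them. Put $\chi=\frac12\min_{j>0}m_j$. For distinct $j,j'\in\{1,\dots,K\}$, let $W_{jj'}$ consist of $\lfloor\chi H/m_j\rfloor$ letters $j$ followed by $\lfloor\chi H/m_{j'}\rfloor$ letters $-j'$. Its length is at most $H$. Since $\rho^k=1+O(1/H)$,

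$$B_j(W_{jj'})=\tfrac12\chi^2H^2+O(H),\qquad B_{j'}(W_{jj'})=-\tfrac12\chi^2H^2+O(H).$$

Its other coordinates vanish. Install $W_0$ with power $1$. Whenever $b_{j'}>b_j$, install $W_{jj'}$ with power $2(b_{j'}-b_j)/(K\chi^2H)$. Then

$$\sum_Wu_WB_j(W)=Hb_j+\frac HK\sum_{j'}(b_{j'}-b_j)+O(1)=H\bar b+O(1).$$

This proves (A.8) for large $H$.

Now give each fiber with label $j$ the log-gain $\ln\rho+sm_j$, where $s$ is a real parameter. Its total output is

$$Y_j(s)=\sum_Wu_W\Big(\sum_{k:\,j_k=j}\rho^ke^{s\zeta_k}+\sum_{k:\,j_k=-j}\rho^ke^{-s\zeta_k}\Big).$$

We have $Y_{-j}(s)=Y_j(-s)$. For $j>0$, the quantity $m_jY_j'(0)$ is the left side of (A.8). So for all small $s>0$, we have $Y_j(s)<Y_j(-s)$ for every $j>0$.

Fix such an $s$, and install each one-letter word $(j)$, $j>0$, with power

$$\frac{Y_j(-s)-Y_j(s)}{2\rho\sinh(sm_j)}>0.$$

Fibers $j$ and $-j$ now have equal total outputs. Take this common value as their power target. Then the gains $\ln\rho+sm_j$ form a steady state. Replacing $s$ by $-s$ interchanges the outputs of fibers $j$ and $-j$, so it gives a second steady state.

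The loads in the two states are $\rho^{-1}e^{\mp sm_j}$. Since $1-a/H^2<\rho^{-1}<1$, they lie in the stated interval when $s$ is small enough.

*Part (b).* Let $K=1$ and $H=2n-1$, so that $R>(n+1)/(n-1)$. Install, with power $1$, the word consisting of $n$ letters $+1$ followed by $n-1$ letters $-1$. Set $c_{i,n+1}=R$ for every channel, and set all other $c_{i,k}=1$. Let every target be $P=n+R(n-1)$.

If the two fibers have log-gains $g\pm s$, their total outputs are

$$Y_\pm=\sum_{k=1}^ne^{k(g\pm s)}+R\sum_{k=1}^{n-1}e^{(2n-k)g\mp ks}.$$

The point $g=s=0$ is a steady state in which every channel has spread $R$.

For each $s\ge0$, the equation $Y_++Y_-=2P$ has a unique solution $g(s)$. It is continuous in $s$, with $g(0)=0$ and $g(s)\le\ln(2P)-s$. Along this curve,

$$Y_+-Y_-=2\sum_{k=1}^ne^{kg}\sinh ks-2R\sum_{k=1}^{n-1}e^{(2n-k)g}\sinh ks.$$

As $s\downarrow0$, the quotient $(Y_+-Y_-)/s$ tends to $n(n+1)-Rn(n-1)<0$. For large $s$ we have $Re^{2g}<1$. Each term of the second sum, with its factor $R$, is then smaller than the corresponding term of the first, so $Y_+-Y_->0$.

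Hence $Y_+=Y_-=P$ at some $s>0$. This point and its image under $s\mapsto-s$ are two further steady states. ■

## REFERENCES

[1] Y. Pan and L. Pavel, "A Nash game approach for OSNR optimization with capacity constraint in optical links," *IEEE Trans. Commun.*, vol. 56, no. 11, 2008.

[2] Y. Pan and L. Pavel, "Games with coupled propagated constraints in optical networks with multi-link topologies," *Automatica*, vol. 45, no. 4, 2009.

[3] L. Pavel, *Game Theory for Control of Optical Networks*. Birkhäuser, 2012.

[4] P. Kim, S. Bae, S. J. Ahn, and N. Park, "Analysis on the channel power oscillation in the closed WDM ring network with the channel power equalizer," *IEEE Photon. Technol. Lett.*, vol. 12, no. 10, 2000.

[5] L. Pavel, "Dynamics and stability in optical communication networks: a system theory framework," *Automatica*, vol. 40, no. 8, 2004.

[6] D. Gorinevsky and G. Farber, "System analysis of power transients in advanced WDM networks," *J. Lightwave Technol.*, vol. 22, no. 10, pp. 2245–2255, 2004.

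[7] O. Ozturk, R. R. Mazumdar, and N. Likhanov, "Buffer occupancy asymptotics in rate proportional sharing networks with heterogeneous long-tailed inputs," arXiv:1411.2867, 2014.

[8] M. Bramson, "Convergence to equilibria for fluid models of FIFO queueing networks," *Queueing Systems*, vol. 22, pp. 5–45, 1996.

[9] M. Chiang, C. W. Tan, D. P. Palomar, D. O'Neill, and D. Julian, "Power control by geometric programming," *IEEE Trans. Wireless Commun.*, vol. 6, no. 7, 2007.

[10] N. M. Temme, "The asymptotic expansion of the incomplete gamma functions," *SIAM J. Math. Anal.*, vol. 10, no. 4, 1979.

[11] Z. Opial, "Sur une inégalité," *Ann. Polon. Math.*, vol. 8, pp. 29–32, 1960.
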